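\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath, mathtools, amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks
\def\GG{{\mathbb G}}
\def\MM{{\mathbb M}}
\def\EE{{\mathbb E}}
\def\FF{{\mathbb F}}
\def\cL{{\mathcal L}}
\def\cS{{\mathcal S}}
\def\cF{{\mathcal F}}
\def\ii{{\mathrm i}}
\DeclareMathOperator\avg{avg}
\DeclareMathOperator\wid{width}

\begin{document}

\title{How Many Binary Matrices \\ Polarize BMS Channels Too Slowly?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Guruswami showed that, for a given binary memoryless symmetric (BMS) channel, a random $\ell\times\ell$ binary kernel is unfit for scaling exponent $\mu+o(1)$ with probability at most $\exp(-\Omega(\ell^{1-2/\mu}))$. Their bound on the number of kernels to prepare rests on this estimate. This paper determines how rare slow kernels really are. Consider successive cancellation decoding with a fixed block error probability below $1/2$. For every fixed $\mu>2$ and every BMS channel of capacity strictly between $0$ and $1$, the fraction of kernels whose scaling exponent exceeds $\mu$ is
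\[ 2^{-(1/2+o(1))\,\ell^{2-2/\mu}} \qquad (\ell\to\infty). \]
The lower bound comes from an explicit family of kernels that is too slow on all such channels, even if its members are mixed dynamically. The upper bound holds for all BMS channels at once. It implies that, with high probability, a random kernel has scaling exponent at most $2+o(1)$ under all $\ell!$ orderings of its rows.
\end{abstract}

\section{Introduction}

A polar code \cite{Ari09} is grown from a \emph{kernel}, an invertible $\ell\times\ell$ binary matrix $G$. Let $X\in\FF_2^\ell$ be uniform, let $Y$ be the result of sending $X$ through $\ell$ copies of a BMS channel $W$, and let $U\coloneqq XG^{-1}$. The $i$th \emph{child} $W_G^{(i)}$ is the channel from $U_i$ to $(Y,U_1,\dotsc,U_{i-1})$. Repeating this for $n$ levels gives a tree with $N=\ell^n$ leaves. Some leaves carry information, and the others are frozen to uniformly random bits known to the decoder. The decoder is successive cancellation (SC). Kernels that change from node to node are called \emph{dynamic} \cite{YeB15}. We call the set from which they are drawn a \emph{library}.

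To measure the speed of a library $\cL$, fix $\varepsilon\in(0,1/2)$. Among the depth-$n$ codes built from $\cL$ whose SC block error probability on $W$ is at most $\varepsilon$, let $R_n$ be the highest rate. Put $\Delta_n(\cL,W)\coloneqq N(I(W)-R_n)$, where $I(W)$ is the capacity. The \emph{scaling exponent} $\mu(\cL,W)\in[1,\infty]$ is defined by
\[ \ell^{1-1/\mu(\cL,W)} = \limsup_{n\to\infty}\,\max(\Delta_n(\cL,W),1)^{1/n}. \]
Thus the gap to capacity decays like $N^{-1/\mu(\cL,W)}$. For a single kernel we write $\mu(G,W)$. We call $W$ \emph{nontrivial} if $0<I(W)<1$. On such a channel no code has an exponent below $2$ \cite{Str62}.

Large kernels approach this limit. Pfister and Urbanke \cite{PfU19} proved so for erasure channels over large alphabets. Fazeli, Hassani, Mondelli, and Vardy \cite{FHM21} proved that, on the binary erasure channel (BEC), a uniformly random kernel $\GG$ misses a fixed target $\mu>2$ with probability $O(1/\ell)$. General channels were handled with dynamic kernels in \cite{GRY22, WaD21}. Wang and Guruswami \cite{WaG24} then asked how large the library has to be. They bounded the probability that $\GG$ is bad for a given channel by
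\[ b=\exp(-\Omega(\ell^{1-2/\mu})), \]
covered the BMS channels by $\exp(O(\ell^{1/\mu}))$ bundles, and concluded that $O(\ell^{3/\mu-1})$ kernels reach exponent $\mu+O(\log\log\ell/\log\ell)$.

In this work we ask how far the trade-off between $b$ and $\mu$ can be improved. The answer is that $1-2/\mu$ can be raised to $2-2/\mu$ and no further. We also find the leading constant.

\begin{theorem}[main]\label{thm:main}
Fix $\varepsilon\in(0,1/2)$ and $\mu\in(2,\infty)$. Let $w\coloneqq\ell^{1-1/\mu}$ and let $\ell\to\infty$. There are libraries $\cS$ (slow) and $\cF$ (fast) with the following properties.
\begin{itemize}
\item[(a)] $\Pr(\GG\in\cS)\ge2^{-(1/2+o(1))w^2}$, and $\mu(\cS,W)>\mu$ for every nontrivial BMS channel $W$.
\item[(b)] $\Pr(\GG\notin\cF)\le2^{-(1/2-o(1))w^2}$, and $\mu(G,W)\le\mu$ for every $G\in\cF$ and every BMS channel $W$.
\end{itemize}
Hence, uniformly over nontrivial BMS channels,
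\[ \Pr\bigl(\mu(\GG,W)>\mu\bigr)=2^{-(1/2+o(1))\,\ell^{2-2/\mu}}. \]
The same holds if $\mu$ varies with $\ell$, provided that $\sqrt\ell\log^2\ell=o(w)$ and $w=o(\ell)$.
\end{theorem}

Three consequences deserve mention. First, the theorem says how many matrices one should prepare when someone else picks them. The largest library that misses exponent $\mu$ has density $2^{-(1/2+o(1))w^2}$. Likewise, a library of $m$ independent random kernels misses it with probability $2^{-(1/2+o(1))mw^2}$.

Second, taking $w=\sqrt\ell\log^3\ell$ shows that one kernel reaches exponent $2+O(\log\log\ell/\log\ell)$ on all BMS channels. Mere existence of such a kernel needs only the first-moment part of our argument. The subject of this paper is the exact rate.

Third, slow kernels are rare enough for very large union bounds. A random kernel stays fast after an adversary reorders its rows and flips $w^2/(5\log_2\ell)$ entries of its inverse, as long as the result is invertible. This number of flips is optimal up to a factor $O(\log\ell)$ (Theorem~\ref{thm:robust}).

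The word ``bad'' has a second, narrower meaning in \cite{WaG24}, namely failing a certain one-step test. We settle that version too: its worst-case probability is $2^{-(1+o(1))w}$ (Theorem~\ref{thm:test}). So Theorem~\ref{thm:main} is out of reach of any analysis of that test.

The closest precedent for our example is due to Korada, \c Sa\c so\u glu, and Urbanke \cite{KSU10}. They showed that a kernel fails to polarize exactly when some column permutation makes it upper triangular. Such kernels have density $2^{-(1/2+o(1))\ell^2}$, which is our formula at $\mu=\infty$. We also borrow several techniques. Potential functions come from \cite{HAU14, PfU19, FHM21}. Controlling a code on all channels through its weight distribution goes back to Shulman and Feder \cite{ShF99}, and the secrecy counterpart to \cite{DoS05, TsH13}. Sorting the terms of a high moment by linear dependence is familiar from linear hashing \cite{ADM99} and from random linear codes \cite{LiM20}.

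Section~\ref{sec:old} recalls the one-step test and fixes notation. Section~\ref{sec:stall} constructs the slow library. Section~\ref{sec:weight} bounds the scaling exponent by a channel-free statistic of the kernel. Section~\ref{sec:count} finds the tail of that statistic. Section~\ref{sec:discuss} describes what slow kernels look like.

\section{How a Kernel Is Usually Tested}\label{sec:old}

Write $H=1-I$ for the conditional entropy of $W$, and $W_i$ for $W_G^{(i)}$. The chain rule gives $\sum_iH(W_i)=\ell H$. An ideal kernel would put all of this entropy in the first $\ell H$ children. The test in \cite{WaG24} grants a window of radius $w$ around that position and requires
\begin{equation}\label{eq:test}
\sum_{i\le\ell H-w}I(W_i)<\theta
\qquad\text{and}\qquad
\sum_{i>\ell H+w}H(W_i)<\theta,
\end{equation}
where $\theta=\exp(-\Theta(\log^2\ell))$. A single stray child outside the window can violate \eqref{eq:test}. The scaling exponent, however, depends on how many children are unpolarized, wherever they sit. We will count them.

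From now on logarithms are binary, $\ell$ is sufficiently large, and
\[ L\coloneqq\log\ell,\qquad \delta\coloneqq\lceil\sqrt\ell L^2\rceil,\qquad \eta\coloneqq2^{-L^3}. \]
We assume throughout that $\delta=o(w)$ and $w=o(\ell)$. A child is \emph{unpolarized} if its entropy and its capacity both exceed $\eta$.

Let $P_j\coloneqq\Pr(X_j=1\mid Y_j)$ and $P\coloneqq P_1$. Then $H=\EE h_2(P)$, where $h_2$ is the binary entropy function. We also use
\[ Z\coloneqq\EE\,2\sqrt{P(1-P)},\qquad \rho\coloneqq\EE(1-2P)^2,\qquad
J(\lambda)\coloneqq1-h_2\Bigl(\frac{1-\lambda}2\Bigr)=\sum_{j\ge1}\frac{\lambda^{2j}}{2j(2j-1)\ln2}. \]
The standard bounds $4p(1-p)\le h_2(p)\le2\sqrt{p(1-p)}$, Jensen's inequality, and $J(\lambda)\ge\lambda^2/2$ give
\begin{equation}\label{eq:basic}
Z^2\le1-\rho\le H\le Z \qquad\text{and}\qquad \rho\le2I.
\end{equation}

Let $\pi_y$ be the posterior law of $X$ given $Y=y$, and let $S\coloneqq-\log\pi_Y(X)$. Then $S$ is a sum of $\ell$ iid nonnegative terms $S_j$ of mean $H$, and
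\begin{equation}\label{eq:subexp}
\EE\,2^{S_j/2}=\EE\bigl[\sqrt P+\sqrt{1-P}\bigr]\le\sqrt2.
\end{equation}
Bernstein's inequality for sub-exponential variables \cite[Theorem~2.8.1]{Ver18} therefore bounds $\Pr(|S-\ell H|>t)$ by $2\exp(-\Omega(\min(t^2/\ell,t)))$, uniformly in $W$. In particular,
\begin{equation}\label{eq:conc}
\Pr(|S-\ell H|>\delta)\le\eta/2.
\end{equation}

\begin{definition}[shell]
The $i$th \emph{shell} and the $i$th \emph{dual shell} of $G$ are
\begin{align*}
A_i&\coloneqq\{c\in\FF_2^\ell:\text{the first $1$ of $cG^{-1}$ is at position $i$}\},\\
B_i&\coloneqq\{v\in\FF_2^\ell:\text{the last $1$ of $vG^\top$ is at position $i$}\}.
\end{align*}
\end{definition}

Note that $|A_i|=2^{\ell-i}$. Adding $c\in A_i$ to $X$ flips $U_i$ and preserves $U_1,\dotsc,U_{i-1}$. For $v\in B_i$, the parity $\langle v,X\rangle$ is $U_i$ plus a linear combination of $U_1,\dotsc,U_{i-1}$. Let $G^*$ be the kernel whose inverse is $G^\top$ with its columns reversed. Then $B_i$ is shell number $\ell+1-i$ of $G^*$, and $\GG^*$ is again a uniformly random kernel.

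For a function $f$ on $\FF_2^\ell$, write $f(A)\coloneqq\sum_{c\in A}f(c)$, $\avg f\coloneqq2^{-\ell}f(\FF_2^\ell)$, and $\hat f(v)\coloneqq\sum_x(-1)^{\langle v,x\rangle}f(x)$. The Hamming weight of $c$ is $|c|$. Bounds of the following kind are standard; cf.\ \cite{KSU10, WaD21}.

\begin{lemma}\label{lem:std}
For every kernel, every BMS channel, and every $i$:
\begin{itemize}
\item[(a)] $Z(W_i)\le\sum_{c\in A_i}Z^{|c|}$.
\item[(b)] $I(W_i)\le\EE\|\pi_Y-f_Y\|_1+\bigl(\sum_{v\in B_i}\EE\hat f_Y(v)^2\bigr)^{1/2}$ for any real functions $f_y$.
\item[(c)] $I(W_i)\le\sum_{v\in B_i}\rho^{|v|/2}$.
\item[(d)] If $A_i$ contains a word of weight one, then $H(W_i)\ge H$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The square root is subadditive, so $Z(W_i)\le\sum_{c\in A_i}\EE\sum_x\sqrt{\pi_Y(x)\pi_Y(x+c)}$. The term indexed by $c$ factors over the coordinates and equals $Z^{|c|}$.

(b) For $u\in\FF_2^{i-1}$, let $\partial f(u)$ be the sum of $(-1)^{(xG^{-1})_i}f(x)$ over those $x$ for which $xG^{-1}$ begins with $u$. Since $1-h_2(p)\le|1-2p|$, we have $I(W_i)\le\EE\|\partial\pi_Y\|_1\le\EE\|\pi_Y-f_Y\|_1+\EE\|\partial f_Y\|_1$. The Fourier coefficients of $\partial f$ are the numbers $\hat f(v)$ with $v\in B_i$. By Cauchy--Schwarz and Parseval, $\|\partial f\|_1^2\le\sum_{v\in B_i}\hat f(v)^2$. Now apply Jensen's inequality.

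(c) Take $f_y=\pi_y$ in (b) and use $\EE\hat\pi_Y(v)^2=\rho^{|v|}$.

(d) If the $j$th unit vector lies in $A_i$, then $U_1,\dotsc,U_{i-1}$ and $U_i+X_j$ are functions of the inputs other than $X_j$. Conditioning on those inputs gives $H(W_i)\ge H(X_j\mid Y_j)$.
\end{IEEEproof}

\section{Stalling Every Channel}\label{sec:stall}

In this section we build the slow library. The idea is to plant a triangle of zeros in $G^{-1}$ that makes $s$ children of a very reliable channel nearly as noisy as their parent, but hardly noisier. See Fig.~\ref{fig:stall}.

\begin{definition}[stalling kernel]
Let $q\coloneqq\lceil2L\rceil$, and let $s$ be an integer with $\ell^{1/3}\le s<\ell-q$. The library $\cS_s$ consists of the kernels $G$ such that
(i) for each $j\le s$, the first $1$ in row $j$ of $G^{-1}$ is in column $q+j$, and
(ii) every other row of $G^{-1}$ has a $1$ among its first $q$ entries.
\end{definition}

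\begin{figure}[t]
\[
G^{-1}=\left[\begin{array}{ccc|cccc|ccc}
0&\cdots&0&1&*&\cdots&*&*&\cdots&*\\
0&\cdots&0&0&1&\cdots&*&*&\cdots&*\\
\vdots&&\vdots&\vdots&&\ddots&\vdots&\vdots&&\vdots\\
0&\cdots&0&0&0&\cdots&1&*&\cdots&*\\\hline
\multicolumn{3}{c|}{\text{no zero row}}&\multicolumn{4}{c|}{*}&\multicolumn{3}{c}{*}
\end{array}\right]
\]
\caption{A stalling kernel. The left block has $q$ columns and the triangular block is $s\times s$. When $s\gg q$, about $s^2/2$ entries are prescribed.}\label{fig:stall}
\end{figure}

\begin{lemma}\label{lem:density}
$\Pr(\GG\in\cS_s)\ge2^{-2-qs-s(s+1)/2}$.
\end{lemma}

\begin{IEEEproof}
Let $\MM$ be an $\ell\times\ell$ matrix of iid fair bits, regarded as a candidate for $G^{-1}$. It satisfies (i) with probability $2^{-qs-s(s+1)/2}$. Given (i), its first $s$ rows are linearly independent, so it is invertible with probability at least $\prod_{j\ge1}(1-2^{-j})>0.28$. Given (i), condition (ii) fails with probability at most $\ell2^{-q}\le1/\ell$. So the claimed bound holds for the fraction of all matrices, and hence for the fraction of invertible ones.
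\end{IEEEproof}

We call children $q+1,\dotsc,q+s$ the \emph{stalled} children.

\begin{lemma}\label{lem:stall}
If $G\in\cS_s$, each stalled child satisfies $H(W_i)\ge H$ and $Z(W_i)\le Z+2^\ell Z^2$. The last child satisfies $Z^\ell\le Z(W_\ell)\le Z^2$.
\end{lemma}

\begin{IEEEproof}
By (i) and (ii), the shell of a stalled child contains exactly one word of weight one. Apply Lemma~\ref{lem:std}(a) and (d). The shell $A_\ell$ consists of the last row of $G$, and it contains no word of weight one because $q+s<\ell$. So $W_\ell$ is a $d$-fold repetition of $W$ with $2\le d\le\ell$, and $Z(W_\ell)=Z^d$.
\end{IEEEproof}

Our codes are constrained by their actual block error probability, not by a union bound. To turn stalled channels into lost rate, we use a coarse form of Strassen's converse \cite{Str62} whose constants do not depend on the channel.

\begin{lemma}\label{lem:converse}
There are $\kappa_0,C_0>0$, depending only on $\varepsilon$, with the following property. Send $M$ uniform bits through a BMS channel of entropy $H$. Suppose they can be recovered, with error probability at most $\varepsilon$, from the outputs and from $F$ extra bits computed from the inputs. Then
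\[ F-MH\ge\kappa_0H(1-H)\sqrt M-C_0M^{1/3}. \]
\end{lemma}

\begin{IEEEproof}
We may take the decoder to be deterministic. Define $S$ as before but with $M$ terms, and let $\sigma^2$ be its variance. Pick a constant $g$ with $\varepsilon'\coloneqq\varepsilon+2^{-g}<1/2$. For each output, at most $2^F$ inputs are decoded correctly. Hence $1-\varepsilon\le\Pr(S\le F+g)+2^{-g}$, that is, $\Pr(S>F+g)\le\varepsilon'$.

Let $\Phi$ be the standard normal cdf, and pick $t>0$ with $\Phi(-t)>\varepsilon'$. By \eqref{eq:subexp}, the third absolute central moments of the terms are bounded by an absolute constant. The Berry--Esseen theorem then gives $\Pr(S>MH+t\sigma)\ge\Phi(-t)-O(M/\sigma^3)$. If $\sigma\ge C_1M^{1/3}$ for a suitable $C_1=C_1(\varepsilon)$, this exceeds $\varepsilon'$, and so $F+g\ge MH+t\sigma$. Otherwise Chebyshev's inequality gives $\Pr(S>MH-2C_1M^{1/3})\ge3/4$, and so $F+g\ge MH-2C_1M^{1/3}$. In both cases $F-MH\ge t\sigma-C_0M^{1/3}$ with $C_0\coloneqq g+(2+t)C_1$.

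Finally, $\Pr(S_j\ge1)\ge\EE\min(P,1-P)\ge(1-\rho)/4\ge H^2/4$ by \eqref{eq:basic}. Thus $\sigma^2\ge MH^2(1-H)^2/4$.
\end{IEEEproof}

Now fix $\ell$, $s$, and a nontrivial $W$, and let $n\to\infty$. Take any depth-$n$ code built from $\cS_s$ with SC block error probability at most $\varepsilon$. Consider a node that carries a channel $V$ and has $M$ leaves below it, $F$ of them frozen. Define its \emph{deficit} to be $F-MH(V)$. The deficit of the root is $N$ times the gap to capacity. By the chain rule, the deficit of a node is the sum of the deficits of its children.

Lemma~\ref{lem:converse} bounds the deficit of every node. Indeed, the node processes $M$ independent copies of $V$, and the leaves below it are an invertible linear image of their inputs. Their outputs together amount to the received word and the true values of all earlier leaves. Run SC on the leaves below the node, starting from those true values. This recovers the $M$ inputs whenever the full SC decoder succeeds.

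We walk down the tree in two stages. Put $\zeta\coloneqq2^{-\ell-2}/n$. For large $n$ we have $\zeta<Z(W)<1$. In the first stage, follow last children until $Z\le\zeta$ for the first time. By Lemma~\ref{lem:stall}, this takes $n_0=O(\log\log n)$ steps, uniformly over codes. The node reached has $Z\ge\zeta^\ell$, and hence $H\ge\zeta^{2\ell}$.

Put $n_2\coloneqq\lceil\sqrt n\rceil$ and $n_1\coloneqq n-n_0-n_2$. In the second stage, follow all stalled children for $n_1$ levels. The entropy never decreases. While $Z\le2\zeta$, one step increases $Z$ by at most $2^\ell(2\zeta)^2=\zeta/n$, so $Z\le2\zeta$ throughout. We arrive at $s^{n_1}$ \emph{terminal} nodes, each with $\zeta^{2\ell}\le H\le1/2$. Each of them has deficit at least
\[ \tfrac12\kappa_0\zeta^{2\ell}\ell^{n_2/2}-C_0\ell^{n_2/3}. \]

Call the children that the walk skipped \emph{side} nodes. The deficit of the root is the total deficit of the terminal and side nodes. At each depth up to $n_0$ there are at most $\ell$ side nodes, each with at most $N$ leaves. At depth $n_0+j$, where $1\le j\le n_1$, there are at most $\ell s^j$ side nodes, each with $\ell^{n_1+n_2-j}$ leaves. Since $s\ge\ell^{1/3}$, the side nodes of any one depth have total deficit at least $-C_0\ell s^{n_1}\ell^{(n_0+n_2)/3}$. The deficit of the root is therefore at least
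\[ s^{n_1}\Bigl(\tfrac12\kappa_0\zeta^{2\ell}\ell^{n_2/2}-2C_0\ell n\,\ell^{(n_0+n_2)/3}\Bigr). \]
Here $\zeta^{-2\ell}$ and $\ell^{n_0}$ grow at most polynomially in $n$, whereas $\ell^{n_2/6}$ grows faster than any polynomial. So the bracket exceeds $1$ for large $n$. We have proved the following.

\begin{theorem}\label{thm:slow}
For fixed large $\ell$, $\ell^{1/3}\le s<\ell-q$, and any nontrivial BMS channel $W$,
\[ \Delta_n(\cS_s,W)\ge s^{n-O(\sqrt n)} \qquad (n\to\infty). \]
\end{theorem}

Take $\cS\coloneqq\cS_s$ with $s\coloneqq\lfloor w\rfloor+1$. Lemma~\ref{lem:density} and Theorem~\ref{thm:slow} give part (a) of the main theorem.

\section{Trading Channels for Weights}\label{sec:weight}

For part (b) we must treat all channels at once. We do so by showing that an unpolarized child leaves a trace in the weight distribution of a shell. For $|\lambda|\le1$, let
\[ \psi_\lambda(c)\coloneqq(1+\lambda)^{\ell-|c|}(1-\lambda)^{|c|}. \]

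\begin{lemma}\label{lem:step}
For every kernel, every BMS channel, and every $i$,
\[ H(W_i)\le\frac\eta2+2\sqrt{2^{\delta-\ell I}\,\psi_\rho(A_i)}
\qquad\text{and}\qquad
I(W_i)\le\frac\eta2+\max_{|\lambda|\le Z}\sqrt{2^{\delta-\ell H}\,\psi_\lambda(B_i)}. \]
\end{lemma}

\begin{IEEEproof}
Let $Q$ be the posterior probability of the wrong value of $U_i$, given $Y,U_1,\dotsc,U_{i-1}$. Then $H(W_i)=\EE h_2(Q)\le\EE\min(1,2\sqrt Q)$ and $Q\le2^S\sum_{c\in A_i}\pi_Y(X+c)$. Factoring over the coordinates gives $\EE\pi_Y(X+c)=2^{-\ell}\psi_\rho(c)$. Split according to whether $S\le\ell H+\delta$, and apply \eqref{eq:conc} and Jensen's inequality. This proves the first bound.

For the second, put $t\coloneqq\ell H-\delta$ and $f_y\coloneqq\min(\pi_y,2^{-t})$. Then $\EE\|\pi_Y-f_Y\|_1\le\Pr(S<t)\le\eta/2$. Truncation destroys the product structure of $\pi_y$, but $f_y$ is a mixture of products. Let $T$ be an independent Cauchy variable of scale $1/2$, so that $\EE e^{\ii uT}=e^{-|u|/2}$. For $a,a'>0$ we have $\min(a,a')=\sqrt{aa'}\,\EE(a/a')^{\ii T}$. With the convention $0^{1/2+\ii T}=0$, it follows that
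\[ f_y(x)=2^{-t/2}\,\EE_T\bigl[2^{\ii tT}\pi_y(x)^{1/2+\ii T}\bigr]. \]
Take the Fourier transform and apply Jensen's inequality:
\begin{align*}
\hat f_Y(v)^2
&\le2^{-t}\,\EE_T\prod_{j=1}^\ell\bigl|(1-P_j)^{1/2+\ii T}+(-1)^{v_j}P_j^{1/2+\ii T}\bigr|^2\\
&=2^{-t}\,\EE_T\prod_{j=1}^\ell\Bigl(1+(-1)^{v_j}\,2\sqrt{P_j(1-P_j)}\cos\Bigl(T\ln\frac{1-P_j}{P_j}\Bigr)\Bigr).
\end{align*}
The $P_j$ are iid. So, for fixed $T$, the expectation of the product over $Y$ is $\psi_{\lambda(T)}(v)$, where $\lambda(T)$ does not depend on $v$ and $|\lambda(T)|\le Z$. Sum over $v\in B_i$ and apply Lemma~\ref{lem:std}(b).
\end{IEEEproof}

The sharp constant in the main theorem depends on which values of $\lambda$ can occur in Lemma~\ref{lem:step}. For $z\in[0,1]$, let
\[ \lambda_*(z)\coloneqq\sup\bigl(\{\rho(W):I(W)\le z\}\cup\{Z(W):H(W)\le z\}\bigr), \]
where $W$ ranges over BMS channels. This function is nondecreasing and $\lambda_*(1)=1$.

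\begin{lemma}\label{lem:slack}
$J(\lambda_*(z))\le z\bigl(1-(1-z)^2/4\bigr)$. Moreover, $\lambda_*(z)^2=o(z)$ as $z\to0$.
\end{lemma}

\begin{IEEEproof}
The right-hand side of the first claim increases with $z$, so we may check one channel at a time. The series for $J$ shows that $J(\rho)\le\rho J(\sqrt\rho)$ and that $J(\sqrt{\,\cdot\,})$ is convex. Hence $J(\sqrt\rho)\le\EE J(1-2P)=I$, and \eqref{eq:basic} gives $J(\rho)\le(1-H^2)I$. Next, the coefficients of $J$ sum to $1$ and the first is below $3/4$. Hence $J(Z)\le\frac34Z^2+\frac14Z^4\le H(1-I/4)$. These two bounds imply the first claim.

For the second claim, $\rho^2\le4I^2=o(I)$. Let $Q\coloneqq\min(P,1-P)$, so that $h_2(Q)\ge Q\log(1/Q)\ge Q$. Splitting at $Q=H^{1/4}$ gives
\[ Z\le2\sqrt{\EE[Q;\,Q\le H^{1/4}]}+\Pr(Q>H^{1/4})\le4\sqrt{H/\log(1/H)}+H^{3/4}. \]
So $Z^2=o(H)$, uniformly over channels.
\end{IEEEproof}

\begin{definition}[heavy index, width]
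For an integer $0\le k\le\ell$, let
\[ \Psi_k(c)\coloneqq\max_{|\lambda|\le\lambda_*(k/\ell)}\psi_\lambda(c). \]
An index $i=\ell-k+g$ with $1\le g\le k$ is \emph{$k$-heavy} if $\Psi_k(A_i)\ge2^{k-2\delta}$. We call $g$ its \emph{offset}. Let $\nu_G(k)$ be the number of $k$-heavy indices of $G$, and let
\[ \wid(G)\coloneqq\max_{k+k'\le\ell+1}\bigl(\nu_G(k)+\nu_{G^*}(k')\bigr). \]
\end{definition}

\begin{lemma}\label{lem:heavy}
For every kernel $G$ and every BMS channel:
\begin{itemize}
\item[(a)] If $i>\ell H$ and $H(W_i)>\eta$, then $i$ is $\lceil\ell I\rceil$-heavy for $G$, with offset at least $i-\ell H$.
\item[(b)] If $i\le\ell H$ and $I(W_i)>\eta$, then $\ell+1-i$ is $\lceil\ell H\rceil$-heavy for $G^*$, with offset at least $\ell H-i$.
\item[(c)] At most $\wid(G)$ children are unpolarized.
\item[(d)] At most $\wid(G)$ shells contain a word of weight less than $L^2$. The same holds for dual shells.
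\end{itemize}
\end{lemma}

\begin{IEEEproof}
Parts (a) and (b) follow from Lemma~\ref{lem:step} because $\eta^2/16\ge2^{1-\delta}$. They imply (c) because $\lceil\ell I\rceil+\lceil\ell H\rceil\le\ell+1$. For (d), let $c\in A_i$ have weight less than $L^2$, and take $\lambda=1-2/\ell$. Then $\psi_\lambda(c)=2^\ell(1-1/\ell)^{\ell-|c|}\ell^{-|c|}\ge2^{\ell-2-L^3}\ge2^{\ell-2\delta}$. So $i$ is $\ell$-heavy. The same argument applies to $G^*$.
\end{IEEEproof}

We now pass from one level to $n$ levels. Let $z(W)\coloneqq\min(H,I)$ and $h(W)\coloneqq z(W)^{1/L^2}$. We claim that $\wid(G)\le s$ implies
\begin{equation}\label{eq:potential}
\sum_{i=1}^\ell h(W_i)\le2^{5/L}(s+1)\,h(W)
\end{equation}
for every BMS channel $W$. Write $z=z(W)$.

If $z\ge\ell^{-5}$, then $h(W)\ge2^{-5/L}$. By Lemma~\ref{lem:heavy}(c), the sum is at most $s+\ell\eta^{1/L^2}=s+1$, as required.

If $z<\ell^{-5}$, the chain rule gives $z(W_i)\le\ell z$, so $h(W_i)\le2^{1/L}h(W)$ for all $i$. Apply Lemma~\ref{lem:std}(a) when $z=H$ and Lemma~\ref{lem:std}(c) when $z=I$. By \eqref{eq:basic} and Lemma~\ref{lem:heavy}(d), all but at most $s$ children satisfy
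\[ z(W_i)\le\sum_{d\ge L^2}\binom\ell d(2z)^{d/2}\le\sum_{d\ge L^2}\frac{z^{d/4}}{d!}\le z^{L^2/4}, \]
where we used $\ell\sqrt{2z}\le z^{1/4}$. For those children, $h(W_i)\le z^{1/4}\le z^{1/5}h(W)\le h(W)/\ell$. This proves \eqref{eq:potential}.

Iterate \eqref{eq:potential} for $n$ levels and apply Markov's inequality. The number of leaves with $z>N^{-2}$ is at most $N^{2/L^2}(2^{5/L}(s+1))^n=(2^{7/L}(s+1))^n$. Send information on the leaves with $H\le N^{-2}$. The bit error probability of a leaf is at most its entropy, so the SC block error probability is at most $1/N$. The capacities of all leaves sum to $NI(W)$, and the leaves with $I\le N^{-2}$ contribute at most $1$ to that sum. This gives the following.

\begin{theorem}\label{thm:fast}
For every kernel $G$, every BMS channel $W$, and every $n$ with $\ell^n\ge1/\varepsilon$,
\[ \Delta_n(G,W)\le\bigl(2^{7/L}(\wid(G)+1)\bigr)^n+1. \]
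\end{theorem}

We define $\cF$ to be the set of kernels with $2^{7/L}(\wid(G)+1)\le w$. Every $G\in\cF$ has $\mu(G,W)\le\mu$ on every BMS channel. It remains to count the kernels outside $\cF$.

\section{Counting Heavy Shells}\label{sec:count}

We will see that an index of offset $g$ is heavy with probability at most about $2^{-g}$, and that these bounds multiply. So $w$ heavy indices cost about $1+2+\dotsb+w\approx w^2/2$ bits. The difficulty is that the width has two terms. Splitting the heavy indices evenly between $G$ and $G^*$ would appear to cost only $w^2/4$ bits. We rule this out by showing that heavy indices are far more expensive on the side with the smaller $k$.

\begin{lemma}\label{lem:moment}
Let $f\ge0$ be a function on $\FF_2^\ell$. The shells of $\GG$ satisfy, for any indices $i_1,\dotsc,i_p$,
\[ \EE\prod_{t=1}^pf(A_{i_t})\le4\prod_{t=1}^p\bigl(2^{\ell-i_t}\avg f+2^p\max f\bigr). \]
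If the indices are distinct, the term $2^p\max f$ can be dropped.
\end{lemma}

\begin{IEEEproof}
Replace $\GG^{-1}$ by a matrix $\MM$ of iid fair bits, and define shells by the same rule. This costs a factor of at most $4$, since $\MM$ is invertible with probability above $1/4$. Expand the product as a sum over tuples $(c_1,\dotsc,c_p)$. If $c_t$ is outside the span of $c_1,\dotsc,c_{t-1}$, then $c_t\MM$ is uniform given $c_1\MM,\dotsc,c_{t-1}\MM$. In that case $c_t\in A_{i_t}$ has conditional probability $2^{-i_t}$. There are fewer than $2^p$ other choices of $c_t$, and for those we bound the conditional probability by $1$. Sum over $c_p,c_{p-1},\dotsc,c_1$ in this order. If the indices are distinct, only linearly independent tuples contribute, because the vectors $c_t\MM$ must have distinct leading positions.
\end{IEEEproof}

Since $\psi_\lambda(c)$ depends only on $|c|$, the function $\Psi_k$ is the pointwise maximum of at most $\ell+1$ of the $\psi_\lambda$. Hence, for real $p\ge1$,
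\begin{equation}\label{eq:Psi}
\avg\Psi_k^p\le(\ell+1)\max_{|\lambda|\le\lambda_*(k/\ell)}\Bigl(\frac{(1+\lambda)^p+(1-\lambda)^p}2\Bigr)^\ell.
\end{equation}
In particular, $\avg\Psi_k\le\ell+1$. Two more facts will be used repeatedly. The $j$th smallest $k$-heavy index has offset at least $j$. If a $k$-heavy index has offset $g$, then its shell has $2^{k-g}$ elements, so the mean of $\Psi_k$ over that shell is at least $2^{g-2\delta}$.

The first tail bound covers all $k$ and produces the constant $1/2$.

\begin{lemma}\label{lem:all}
For every integer $r\ge1$, $\Pr\bigl(\max_k\nu_\GG(k)\ge r+3\delta\bigr)\le11\cdot2^{-r^2/2}$.
\end{lemma}

\begin{IEEEproof}
Let $K_i\coloneqq2^{i-\ell}\Psi_\ell(A_i)$ and $\Pi\coloneqq\prod_{i=1}^\ell\bigl(1+K_i/(\ell+1)^2\bigr)$. Expand $\Pi$ and apply Lemma~\ref{lem:moment} with distinct indices. This gives $\EE\Pi\le4(1+1/(\ell+1))^\ell<11$.

Suppose $\nu_\GG(k)\ge r+3\delta$ for some $k$. Since $\Psi_k\le\Psi_\ell$, the $(3\delta+t)$th heavy index has $K_i\ge2^{\delta+t}\ge(\ell+1)^22^t$ for $t=1,\dotsc,r$. So $\Pi\ge2^{r(r+1)/2}$. Apply Markov's inequality.
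\end{IEEEproof}

The second bound is effective when $k$ is much larger than $r$ but bounded away from $\ell$.

\begin{lemma}\label{lem:mid}
For each $a\in(0,1)$ there are $\kappa,C>0$ such that, for large $\ell$ and all integers $k\le(1-a)\ell$ and $r\ge C\delta$,
\[ \Pr(\nu_\GG(k)\ge2r)\le2^{-\kappa rk}. \]
\end{lemma}

\begin{IEEEproof}
Assume $k\ge2r$, as the event is empty otherwise. Put $\gamma\coloneqq a^2/16$, $\tau\coloneqq\gamma^2/2$, and $C\coloneqq6/\tau$.

Consider $\phi(u)\coloneqq\frac12\bigl((1+\lambda)^{1+u}+(1-\lambda)^{1+u}\bigr)$ for $u\in[0,1]$. We have $\phi(0)=1$ and $\phi'(0)=J(\lambda)\ln2$. The inequality $y\ln^2y\le(y-1)^2$ gives $\phi''\le2\lambda^2\le4J(\lambda)\ln2$. By Taylor's theorem, $\phi(\gamma)\le2^{\gamma(1+2\gamma)J(\lambda)}$. For $|\lambda|\le\lambda_*(k/\ell)$, Lemma~\ref{lem:slack} gives $J(\lambda)\le(1-4\gamma)k/\ell$. So \eqref{eq:Psi} yields
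\[ \avg\Psi_k^{1+\gamma}\le(\ell+1)\,2^{(\gamma-4\tau)k}. \]
Call $c$ a \emph{peak} if $\Psi_k(c)>2^{(1-\tau)k}$. By Markov's inequality, the fraction of peaks in $\FF_2^\ell$ is at most $(\ell+1)2^{-(1+2\tau)k}\le2^{-(1+\tau)k}$.

If $\nu_\GG(k)\ge2r$, then $r$ heavy indices have offset greater than $r$. Either each of their shells contains a peak, or one of them contains none.

For the first case, apply Lemma~\ref{lem:moment} to the indicator of the peaks and take a union bound over the $r$ distinct indices. Each of the shells has at most $2^k$ elements, so the probability is at most $4\ell^r2^{-\tau rk}$.

For the second case, let $f$ equal $\Psi_k$ off the peaks and $0$ on them. Some index of offset greater than $r$ has $f(A_i)\ge2^{k-2\delta}$. Apply Lemma~\ref{lem:moment} to one such index repeated $p\coloneqq\lfloor\tau k/2\rfloor$ times:
\[ \EE f(A_i)^p\le4\bigl((\ell+1)2^{k-r}+2^{(1-\tau/2)k}\bigr)^p\le4\bigl(2^{k+\delta-\tau r}\bigr)^p. \]
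Since $3\delta\le\tau r/2$, Markov's inequality and a union bound over $i$ give probability at most $4\ell\,2^{-\tau rp/2}$.

As $k\ge\delta$, the two bounds sum to at most $2^{-\tau^2rk/5}$ for large $\ell$.
\end{IEEEproof}

The third bound takes over when $k$ is small.

\begin{lemma}\label{lem:small}
For every $k$, every real $p\ge1$, and every integer $r\ge4\delta$,
\[ \Pr(\nu_\GG(k)\ge2r)\le4\Bigl((\ell+1)^2\,2^{-pr/2}\exp\bigl(p^2\ell\lambda_*(k/\ell)^2/2\bigr)\Bigr)^r. \]
\end{lemma}

\begin{IEEEproof}
On the event in question, $r$ heavy indices have offset greater than $r$. Over each of their shells, $\Psi_k$ has mean at least $2^{r/2}$, so $\Psi_k^p$ has mean at least $2^{pr/2}$ by Jensen's inequality. The fraction in \eqref{eq:Psi} is at most $\cosh(p\lambda)\le\exp(p^2\lambda^2/2)$. Apply Lemma~\ref{lem:moment} to $\Psi_k^p$, then Markov's inequality, then a union bound over at most $\ell^r$ sets of indices.
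\end{IEEEproof}

We now combine the three bounds. Fix $\xi\in(0,1/4)$ and put $r\coloneqq\lceil\xi w\rceil$, so that $r/\delta\to\infty$. We claim that, for large $\ell$,
\begin{equation}\label{eq:side}
\Pr(\nu_\GG(k)\ge2r)\le2^{-w^2}\qquad\text{for all }k\le2\ell/3.
\end{equation}
Let $\kappa$ come from Lemma~\ref{lem:mid} with $a=1/3$. If $k\ge w/(\kappa\xi)$, that lemma gives \eqref{eq:side}. If $k<w/(\kappa\xi)$, then $w=o(\ell)$ and Lemma~\ref{lem:slack} give $\ell\lambda_*(k/\ell)^2=o(w)$, uniformly in $k$. Apply Lemma~\ref{lem:small} with the constant $p=4/\xi^2$. The bracket there is at most $2^{-2w/\xi+o(w)}$, and \eqref{eq:side} follows again.

Next put $r'\coloneqq\lceil(1-4\xi)w\rceil$, and apply \eqref{eq:side} and Lemma~\ref{lem:all} to both $\GG$ and $\GG^*$. Except with probability
\[ 2\ell\cdot2^{-w^2}+22\cdot2^{-(1-4\xi)^2w^2/2}, \]
both kernels have $\nu(k)<2r$ for all $k\le2\ell/3$ and $\nu(k)<r'+3\delta$ for all $k$. If $k+k'\le\ell+1$, then one of $k$ and $k'$ is at most $2\ell/3$. Therefore
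\[ \wid(\GG)\le2r+r'+3\delta=(1-2\xi+o(1))w, \]
and so $\GG\in\cF$ for large $\ell$. Since $\xi$ is arbitrary, part (b) follows. Together with Section~\ref{sec:stall}, this completes the proof.

\begin{theorem}[main, restated]
Fix $\varepsilon\in(0,1/2)$, and suppose $w=\ell^{1-1/\mu}$ satisfies $\sqrt\ell\log^2\ell=o(w)$ and $w=o(\ell)$. Both $\cS$ and the complement of $\cF$ have density
\[ 2^{-(1/2+o(1))\,\ell^{2-2/\mu}}. \]
No dynamic use of $\cS$ reaches exponent $\mu$ on any nontrivial BMS channel. Every single member of $\cF$ reaches it on every BMS channel.
\end{theorem}

\section{Discussion: What Slow Kernels Look Like}\label{sec:discuss}

We keep the assumptions of the main theorem and make three observations. The first is that slow kernels lie far from typical ones. Note that permuting the columns of $G^{-1}$ permutes the rows of $G$, which changes the decoding order.

\begin{theorem}\label{thm:robust}
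With probability $1-2^{-\Omega(w^2)}$, the following holds. Every invertible matrix obtained from $\GG^{-1}$ by flipping at most $w^2/(5L)$ entries and permuting the columns is the inverse of a kernel in $\cF$. Conversely, every kernel can be moved into $\cS$ by flipping at most $(1/2+o(1))w^2$ entries of its inverse.
\end{theorem}

\begin{IEEEproof}
There are at most $\ell!\,(\ell^2+1)^{w^2/(5L)}=2^{(2/5+o(1))w^2}$ modifications. Each is an injective map on matrices, so it turns $\GG$ into a kernel outside $\cF$ with probability at most $\Pr(\GG\notin\cF)$. A union bound proves the first claim.

For the converse, let $s=\lfloor w\rfloor+1$. Enforce condition (i) of $\cS_s$ with at most $qs+s(s+1)/2$ flips. Enforce (ii) by setting the first entry of every other row to $1$. Now list the columns in the order $q+1,\dotsc,q+s,1$, followed by the rest. In this order, the first $s+1$ leading principal minors equal $1$. Whenever one such minor equals $1$, flipping the next diagonal entry toggles the next minor. So at most $\ell$ further flips make the matrix invertible. They avoid the first $s$ rows and the first column, and hence preserve (i) and (ii).
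\end{IEEEproof}

The second observation is that almost all kernels rejected by the test \eqref{eq:test} on some channel are in fact fast.

\begin{theorem}\label{thm:test}
Let $\ell\eta<\theta\le1/\ell$. The probability that $\GG$ violates \eqref{eq:test} for some BMS channel is $2^{-(1+o(1))w}$. So is the probability that it violates \eqref{eq:test} for the BEC with erasure probability $1/\ell$.
\end{theorem}

\begin{IEEEproof}
If \eqref{eq:test} fails, one of its terms exceeds $\eta$. By Lemma~\ref{lem:heavy}, $\GG$ or $\GG^*$ has a heavy index of offset at least $w$. In the notation of Lemma~\ref{lem:all}, that kernel has $K_i\ge2^{w-2\delta}$ for some $i$. Since $\EE K_i\le4(\ell+1)$, this has probability at most $8\ell(\ell+1)2^{2\delta-w}$.

Conversely, the first row of $\GG^{-1}$ begins with $\lceil w\rceil+1$ zeros with probability $\Omega(2^{-w})$. For the stated BEC, Lemma~\ref{lem:std}(d) then gives an index $i>\ell H+w$ with $H(W_i)\ge1/\ell\ge\theta$.
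\end{IEEEproof}

The third observation is that a typical slow kernel does not show its defect on moderately noisy channels.

\begin{theorem}\label{thm:bulk}
Fix $a\in(0,1/2)$. There is a $C'$ such that, for integers $C'\delta\le s\le\ell$, the probability that some BMS channel with $a\le H\le1-a$ has at least $s$ unpolarized children under $\GG$ is $2^{-\Theta(s\ell)}$. The implied constants depend only on $a$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:heavy}(a) and (b), the event forces $\nu_\GG(k)\ge s/2$ or $\nu_{\GG^*}(k)\ge s/2$ for some $k$ between $a\ell$ and $(1-a/2)\ell$. Apply Lemma~\ref{lem:mid} with $r=\lfloor s/4\rfloor$ and take a union bound over $k$. Conversely, block-diagonal kernels whose first block is the $s\times s$ identity have density at least $2^{-2s\ell-2}$. Their first $s$ children are equivalent to $W$.
\end{IEEEproof}

Take $s$ to be a large constant multiple of $\delta+w^2/\ell$, which is $o(w)$. The probability in Theorem~\ref{thm:bulk} is then at most $2^{-w^2}$, far below the probability of being slow. So, even conditioned on missing exponent $\mu$, a random kernel with high probability leaves only $o(w)$ children unpolarized on every channel with $a\le H\le1-a$.

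\section{Conclusions}

We determined how far the trade-off of \cite{WaG24} between the scaling exponent and the probability of a bad kernel can be improved. For fixed $\mu>2$, the bound $\exp(-\Omega(\ell^{1-2/\mu}))$ becomes
(a) $2^{-(1+o(1))\ell^{1-1/\mu}}$ if bad means failing the one-step test on a worst-case BMS channel, and
(b) $2^{-(1/2+o(1))\ell^{2-2/\mu}}$ if bad means missing the exponent under SC decoding.
Both are tight. To leading order, a triangle of zeros in the inverse is the cheapest way to slow a kernel down.

The results are asymptotic in $\ell$ and concern binary kernels. They leave open the two ends of the range, $w=O(\sqrt\ell\log^2\ell)$ and $w=\Theta(\ell)$.

\end{document}
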